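\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ap}{\mathsf{p}}
\newcommand{\aq}{\mathsf{q}}
\newcommand{\aP}{\mathsf{P}}
\newcommand{\aQ}{\mathsf{Q}}
\newcommand{\aR}{\mathsf{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
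\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Critical integrability exponents for subgame-perfect equilibrium strategies\\ in recursive stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider time-inconsistent recursive stochastic control problems with a scalar state and an unbounded control domain. We ask for which exponents $p\ge2$ the second-order maximum principle characterizes equilibrium against spike variations by $p$-integrable controls. For smooth coefficients and smooth bounded policies, with bounded derivatives, it does so when $p\ge6$, and the exponent $6$ cannot be lowered. In the same setting we obtain a necessary and sufficient condition for every $p\ge4$, by adding a growth condition that involves a third derivative of the cost. If $p<4$ and the volatility grows linearly in the control, then equilibrium forces a global convexity condition, even for Lipschitz coefficients and measurable policies. When the only unbounded control is a volatility and the first-order Hamiltonian is convex, these results classify the smooth equilibrium policies for all $p$, with jumps at $4$, $5$ and $6$. Finally, we construct a recursive problem with $C^\infty$ coefficients in which a continuous policy satisfies the maximum principle strictly, and yet no equilibrium policy exists for any finite $p$.
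\end{abstract}

\begin{keyword}
Critical exponent \sep equilibrium strategy \sep maximum principle \sep recursive utility \sep unbounded volatility.
\MSC[2020] 93E20 \sep 60H30 \sep 49K45.
\end{keyword}

\end{frontmatter}

\section*{Introduction}

This paper is about the size of the deviations against which an equilibrium strategy is tested. In a time-inconsistent control problem the cost depends on the instant at which it is evaluated, so a plan that is optimal now may be abandoned later. Following \cite{strotz55} and, in continuous time, \cite{ekelandpirvu08}, one looks instead for a control that cannot be improved at order $\eps$ by a change confined to $[t,t+\eps]$.

For recursive utilities, \cite{mt23} state a maximum principle for this notion. Their Theorem~1 says that a policy is an equilibrium if and only if it minimizes, at each initial pair, the second-order Hamiltonian of \cite{peng90} and \cite{hu17}. They stress that sufficiency needs no convexity. Their control domain may be unbounded, and their coefficients may grow linearly in the control. The deviations are adapted processes that are $p$-integrable in time and chance. The exponent $p\in[2,\infty[$ is left unspecified, and $p=2$ is mentioned as a value one might wish to take.

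We determine how small $p$ can be. Two mechanisms are at work. First, a $p$-integrable volatility acting for a time $\eps$ can displace the state by almost $\eps^{1/2-1/p}$. The cube of such a displacement is negligible with respect to $\eps$ only if $p\ge6$. Second, such a volatility can produce a displacement of order one on an event of probability almost $\eps^{p/2-1}$. This is much larger than $\eps$ when $p<4$. In that range a deviating player can take any fair bet on a rare event, and the global shape of the cost matters.

Among earlier characterizations, \cite{hujinzhou12,hujinzhou17} treat linear-quadratic problems. There the cost is quadratic in the displacement, so there are no higher-order terms. The closest general result is the necessary and sufficient condition of \cite{hamaguchi21} for costs given by backward stochastic Volterra integral equations. That work also explains the difficulty in defining the diagonal values of the martingale integrands. Our counterexamples do not rest on this difficulty, since the diagonal values that enter them are unambiguous. For closed-loop equilibria, the role of the class of deviations is discussed by \cite{hejiang21}. We are not aware of any earlier result on the critical value of $p$.

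Some of our ingredients are known in other contexts. Unbounded volatility convexifies the terminal cost in optimal portfolio choice \citep{carpenter00}, and our condition for $p<4$ is an analogue of the Weierstrass condition in the calculus of variations. Adjoint processes of order higher than two appear in the study of singular optimal controls \citep{zhangzhang17}. The cost of a frozen control, as a function of the initial state, is used for open-loop equilibria by \cite{alia20}.

Our results, all for a scalar state, are the following. Smoothness is meant in the sense of Assumption~\ref{ass:smooth} and Definition~\ref{def:policy}, which include bounds on the derivatives.
\begin{itemize}
\item[--] For smooth coefficients and policies, any control domain and any $p\ge4$, we give a necessary and sufficient condition for equilibrium. It reduces to the maximum principle when $p\ge6$ (Theorem~\ref{th:high}).
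\item[--] For $p<4$, Lipschitz coefficients and a volatility of linear growth in the control, the cost of any equilibrium control must have a supporting line at the initial state (Theorem~\ref{th:low}). A converse holds for smooth coefficients and policies, if the first-order Hamiltonian is minimized (Theorem~\ref{th:lowsuff}).
\item[--] For smooth problems with one unbounded volatility control and a convex first-order Hamiltonian, we classify the smooth equilibrium policies for all $p$. The class can change only at $p=4,5,6$, and each of these changes occurs (Corollary~\ref{cor:steps} and Example~\ref{ex:steps}).
\item[--] For each $p_*\in\{4,5,6,\infty\}$ we construct a problem with smooth coefficients in which a continuous policy satisfies the maximum principle strictly, while an equilibrium policy exists if and only if $p\ge p_*$ (Theorem~\ref{th:example}).
\end{itemize}
The case $p_*=\infty$ shows that no finite exponent makes the sufficiency part of \cite[Theorem~1]{mt23} valid for all measurable policies, even with $C^\infty$ coefficients. It uses the recursive character of the utility.

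Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem, and Section~\ref{sec:prel} collects the tools. The characterizations are proved in Section~\ref{sec:main} and the examples are built in Section~\ref{sec:appl}. Section~\ref{sec:concl} lists what remains open. Two technical proofs are placed in the appendices.

\section{Notation}\label{sec:not}

Let $T\in\,]0,\infty[$ and let $W$ be a one-dimensional Brownian motion on a complete probability space. For $t\in[0,T[$, we write $\mathbb F^t=(\mathcal F^t_s)_{s\in[t,T]}$ for the completed filtration of $W(\cdot)-W(t)$. All processes attached to the initial instant $t$ are $\mathbb F^t$-progressively measurable. We also use the following symbols.
\begin{itemize}[leftmargin=*]
\item $\|\cdot\|_k$. The norm of $L^k(\Omega)$.
\item $\jb u$. The number $1+|u|$.
\item $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$. Bounds up to positive constants. These may depend on the coefficients, the candidate equilibrium and the initial pair, but not on the deviation or its length.
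\end{itemize}
The letter $p$ is always the integrability exponent. Adjoint processes are written in sans-serif type.

\section{Problem formulation}\label{sec:prob}

Let the control domain $U\subseteq\R^n$ be a non-empty Borel set. The coefficients are real deterministic maps $b(s,x,u)$, $\sigma(s,x,u)$, $f(s,x,u,y,z;t)$ and $h(x;t)$, with $s,t\in[0,T]$, $u\in U$ and $x,y,z\in\R$. The first of the next two assumptions is always in force.

\begin{assumption}\label{ass:lip}
The coefficients are continuous and grow at most linearly in $(x,u,y,z)$. They are Lipschitz in $(x,y,z)$, uniformly in the other variables.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The coefficients are defined for all $u\in\R^n$ and are of class $C^\infty$. Every partial derivative that involves at least one of $x,u,y,z$ is bounded. The maps $b(\cdot,\cdot,0)$ and $\sigma(\cdot,\cdot,0)$ are bounded together with all their derivatives.
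\end{assumption}

\begin{remark}
Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:lip} and the bound $|b|+|\sigma|\lesssim\jb u$. It also implies Assumptions~1 and~2 of \cite{mt23}, with state domain $\R$. A remark in that paper lists a bound on the coefficients that is uniform in $u$. This bound does not follow from the linear growth assumed there, and we do not impose it.
\end{remark}

\begin{definition}[Admissible control and cost]
For $p\in[2,\infty[$, let $\UU^p[t,T]$ be the set of $U$-valued processes with $\E\int_t^T|u(s)|^p\,ds<\infty$. Let $\UU^\infty[t,T]$ be the set of bounded ones. Given an initial pair $(t,x)\in[0,T[\,\times\R$ and $u(\cdot)\in\UU^2[t,T]$, let $(X,Y,Z)$ be the square-integrable solution of
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX=b(s,X,u)\,ds+\sigma(s,X,u)\,dW, & X(t)=x,\\
dY=-f(s,X,u,Y,Z;t)\,ds+Z\,dW, & Y(T)=h(X(T);t).
\end{cases}
\end{equation}
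The \emph{cost} is the deterministic number $J(u(\cdot);t,x)=Y(t)$.
\end{definition}

\begin{definition}[Equilibrium control]
Fix $(t,x)$, $p\in[2,\infty]$ and $\bar u(\cdot)\in\UU^p[t,T]$. The \emph{spike variation} $\bar u^\eps(\cdot)$ by a control $u(\cdot)$ equals $u(\cdot)$ on $[t,t+\eps]$ and equals the process $\bar u(\cdot)$ afterwards. Put
\[
\Delta(u,\eps)=J(\bar u^\eps(\cdot);t,x)-J(\bar u(\cdot);t,x).
\]
We call $\bar u(\cdot)$ a \emph{$p$-equilibrium control} at $(t,x)$ if
\[
\liminf_{\eps\downarrow0}\frac{\Delta(u,\eps)}{\eps}\ge0\qquad\text{for all }u(\cdot)\in\UU^p[t,T].
\]
We call it \emph{$p$-exploitable} if this lower limit is $-\infty$ for some $u(\cdot)\in\UU^p[t,T]$.
\end{definition}

\begin{definition}[Equilibrium policy]\label{def:policy}
A \emph{policy} is a measurable map $\Pi\colon[0,T]\times\R\to U$ such that, from every initial pair, the state equation with $u=\Pi(s,X)$ has a unique solution $\bar X$. It is a \emph{$p$-equilibrium policy} if $\bar u(\cdot)=\Pi(\cdot,\bar X(\cdot))$ is a $p$-equilibrium control at every initial pair. It is \emph{smooth} if it is of class $C^\infty$ and bounded together with all its derivatives.
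\end{definition}

For finite $p$ this is the equilibrium notion of \cite{mt23}, with the exponent displayed.

Let $(\bar X,\bar Y,\bar Z)$ solve \eqref{eq:fbsde} for $\bar u(\cdot)$. The adjoint equations of \cite{hu17} and \cite{mt23} are
\begin{equation}\label{eq:adj}
\begin{aligned}
-d\ap&=\big\{(b_x+f_z\sigma_x+f_y)\ap+(\sigma_x+f_z)\aq+f_x\big\}\,ds-\aq\,dW,\\
-d\aP&=\big\{(2b_x+\sigma_x^2+2f_z\sigma_x+f_y)\aP+(2\sigma_x+f_z)\aQ+b_{xx}\ap\\
&\qquad+\sigma_{xx}(f_z\ap+\aq)+\mathsf n\cdot D^2f\,\mathsf n\big\}\,ds-\aQ\,dW,
\end{aligned}
\end{equation}
with $\ap(T)=h_x$ and $\aP(T)=h_{xx}$. Here $\mathsf n=(1,\ap,\sigma_x\ap+\aq)$, $D^2f$ is the Hessian in $(x,y,z)$, and all coefficients are evaluated along $(\bar X,\bar u,\bar Y,\bar Z)$.

\begin{definition}[Hamiltonian condition]
For $\phi=b,\sigma$ put $\delta\phi(s,u)=\phi(s,\bar X,u)-\phi(s,\bar X,\bar u)$. The increments of the Hamiltonians of first and second order are
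\begin{align*}
\delta H(s;t,u)&=\ap\,\delta b+\aq\,\delta\sigma+f(s,\bar X,u,\bar Y,\bar Z+\ap\,\delta\sigma;t)-f(s,\bar X,\bar u,\bar Y,\bar Z;t),\\
\delta\HH(s;t,u)&=\delta H(s;t,u)+\tfrac12\aP\,(\delta\sigma)^2,
\end{align*}
with all processes taken at time $s$. The \emph{Hamiltonian condition} at $(t,x)$ is
\begin{equation}\label{eq:H}
\delta\HH(t;t,u)\ge0\qquad\text{for all }u\in U.\tag{H}
\end{equation}
\end{definition}

Whenever we use \eqref{eq:H}, each of $\bar Z$ and $\aq$ either is continuous near $s=t$ or does not enter the expression.

\begin{problem}\label{prob}
Find the exponents $p$ for which \eqref{eq:H} characterizes $p$-equilibria, and the conditions that must be added for the other exponents.
\end{problem}

\section{Some preliminary results}\label{sec:prel}

We first record standard estimates; see \cite{epq97} and \cite[Chaps.~1 and~7]{yongzhou99}.

\begin{proposition}\label{prop:std}
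Let $(X,Y,Z)$ and $(X',Y',Z')$ solve \eqref{eq:fbsde} for controls $u,u'\in\UU^2[t,T]$ and initial states $x,x'$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\E\sup_s(|X|^2+|Y|^2)+\E\int_t^T|Z|^2ds\lesssim1+x^2+\E\int_t^T|u|^2ds$.
\item Suppose $u=u'$ after time $s$. Then $|Y(s)-Y'(s)|\le L|X(s)-X'(s)|$, where $L$ depends only on the coefficients and $T$. If also $x=x'$, then
\[
|Y(t)-Y'(t)|^2\lesssim\E\int_t^s\big(1+|X|^2+|Y|^2+|Z|^2+|u|^2+|u'|^2\big)\,dr.
\]
\item Let $\tilde Y,\tilde Z,D$ be square-integrable, with $d\tilde Y=\{D-f(r,X,u,\tilde Y,\tilde Z;t)\}\,dr+\tilde Z\,dW$ on $[t,s]$. Then
\[
Y(t)-\tilde Y(t)=\E\Big[\Gamma(s)\big(Y(s)-\tilde Y(s)\big)+\int_t^s\Gamma D\,dr\Big]
\]
for a positive process $\Gamma$ with $\|\Gamma(r)-1\|_4\lesssim\sqrt{r-t}$.
\end{enumerate}
\end{proposition}

In (iii), $\Gamma$ is the stochastic exponential built from the bounded difference quotients of $f$ in $y$ and $z$.

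In the definition of equilibrium the deviation is chosen before $\eps$. The next lemma lets us choose it afterwards.

\begin{lemma}\label{lem:glue}
Let $p<\infty$. Suppose there are $\eps_k\to0$ and $u_k(\cdot)\in\UU^p[t,T]$ such that
\[
c_k:=\E\int_t^{t+\eps_k}\jb{u_k}^p\,ds\to0,\qquad \frac{\Delta(u_k,\eps_k)}{\eps_k}\to-\infty.
\]
Then $\bar u(\cdot)$ is $p$-exploitable at $(t,x)$.
\end{lemma}

\begin{proof}
Let $\Xi_k$ be the integrable process $1+|X|^2+|Y|^2+|Z|^2+|u|^2$ attached to the $k$-th spike variation. Passing to a subsequence, we may assume that $\eps_k$ decreases and that
\[
c_{k+1}\le\min\{c_k/2,\eps_k^2\},\qquad \E\int_t^{t+\eps_{k+1}}\Xi_k\,ds\le\eps_k^2.
\]
Put $u=u_k$ on $]t+\eps_{k+1},t+\eps_k]$ for each $k$, and $u=\bar u$ elsewhere. Then $u(\cdot)\in\UU^p[t,T]$ and $\E\int_t^{t+\eps_{k+1}}|u|^2ds\le2\eps_k^2$. The spike variations of length $\eps_k$ by $u$ and by $u_k$ agree after $t+\eps_{k+1}$. Hence $|\Delta(u,\eps_k)-\Delta(u_k,\eps_k)|\lesssim\eps_k$ by Proposition~\ref{prop:std}(ii).
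\end{proof}

After a deviation, the control is still generated by the unperturbed state. We therefore keep track of two states.

\begin{definition}[Frozen cost]
Suppose Assumption~\ref{ass:smooth} holds and $\Pi$ is smooth. Let $V(s,\bar x,x';t)$ be the value at time $s$ of the backward component of \eqref{eq:fbsde}, with parameter $t$, when the state starts from $(s,x')$ and the control is the one that $\Pi$ generates from $(s,\bar x)$. The subscripts $1$ and $2$ denote derivatives in $\bar x$ and $x'$.
\end{definition}

In particular $V(t,x,x';t)=J(\bar u(\cdot);t,x')$, where $\bar u(\cdot)$ is generated from $(t,x)$. Write $\bar b$ and $\bar\sigma$ for the values of $b$ and $\sigma$ at $(s,\bar x,\Pi(s,\bar x))$. With $b$ and $\sigma$ evaluated at $(s,x',u)$, put
\[
\GG(s,\bar x,x',u)=V_2b+V_{12}\bar\sigma\sigma+\tfrac12V_{22}\sigma^2+f(s,x',u,V,V_1\bar\sigma+V_2\sigma;t).
\]
The next lemma is proved in \ref{app:reg}.

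\begin{lemma}\label{lem:reg}
Suppose Assumption~\ref{ass:smooth} holds and $\Pi$ is smooth. For every $k\ge0$, the spatial derivative $\nabla^kV(\cdot\,;t)$ is of class $C^{1,2}$ and
\begin{equation}\label{eq:lipt}
|\nabla^kV(s,\bar x,x';t)-\nabla^kV(s,\bar x,x';t')|\le C_k|t-t'|(1+|\bar x|+|x'|).
\end{equation}
For $k\ge1$ it is bounded, uniformly in $t$. Moreover,
\begin{equation}\label{eq:pde}
\partial_sV+V_1\bar b+\tfrac12V_{11}\bar\sigma^2+\GG(s,\bar x,x',\Pi(s,\bar x))=0,
\end{equation}
and, with the right-hand sides evaluated at $(s,\bar X(s),\bar X(s);t)$,
\begin{equation}\label{eq:ident}
\bar Y=V,\qquad \bar Z=\bar\sigma(V_1+V_2),\qquad \ap=V_2,\qquad \aq=\bar\sigma(V_{12}+V_{22}),\qquad \aP=V_{22}.
\end{equation}
\end{lemma}

\section{The critical exponents: necessary and sufficient conditions}\label{sec:main}

We now turn to Problem~\ref{prob}, beginning with the range $p\ge4$.

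\begin{notation}\label{not:al}
For a smooth policy and a fixed initial pair $(t,x)$, we write
\[
a(u)=\sigma(t,x,u)-\sigma(t,x,\Pi(t,x)),\qquad \ell(u)=\delta\HH(t;t,u),\qquad \aR=V_{222}(t,x,x;t).
\]
Thus $|a(u)|\lesssim\jb u$ and $|\ell(u)|\lesssim\jb u^2$.
\end{notation}

The following expansion replaces \cite[Lemma~2]{mt23}. It is proved in \ref{app:exp}.

\begin{lemma}\label{lem:exp}
Suppose Assumption~\ref{ass:smooth} holds and $\Pi$ is smooth. For $u(\cdot)\in\UU^4[t,T]$ and $\eps\in\,]0,T-t[$, put
\[
M(s)=\int_t^sa(u(r))\,dW(r),\qquad \mu=\E\int_t^{t+\eps}\jb{u(s)}^4ds.
\]
Then
\[
\Big|\Delta(u,\eps)-\E\int_t^{t+\eps}\ell(u(s))\,ds-\frac{\aR}{6}\,\E\big[M(t+\eps)^3\big]\Big|\lesssim\eps\,(\sqrt\mu+\mu).
\]
\end{lemma}

\begin{theorem}[Maximum principle for $p\ge4$]\label{th:high}
Suppose Assumption~\ref{ass:smooth} holds, $\Pi$ is smooth and $4\le p<\infty$. The control generated by $\Pi$ from $(t,x)$ is a $p$-equilibrium control at $(t,x)$ if and only if \eqref{eq:H} holds and
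\begin{equation}\label{eq:G}
\sup_{u\in U}\ \frac{\aR^2\,a(u)^6}{(1+\ell(u))\,\jb u^p}<\infty.\tag{G$_p$}
\end{equation}
If \eqref{eq:H} holds and \eqref{eq:G} fails, the control is $p$-exploitable. For $6\le p\le\infty$, condition \eqref{eq:H} alone is necessary and sufficient.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $u(\cdot)\in\UU^p[t,T]$. The remainder in Lemma~\ref{lem:exp} is $o(\eps)$. The Burkholder--Davis--Gundy and H\"older inequalities give
\[
\E|M(t+\eps)|^3\le C\sqrt\eps\;\E\int_t^{t+\eps}|a(u)|^3ds.
\]
For $\eta\in\,]0,1[$, Young's inequality and \eqref{eq:G} give
\[
C\sqrt\eps\,|\aR||a|^3\le\eta(1+\ell)+\frac{C^2\eps}{4\eta}\,\frac{\aR^2a^6}{1+\ell}\le\eta(1+\ell)+C_\eta\,\eps\jb u^p.
\]
Since $\ell\ge0$, it follows that
\[
\Delta(u,\eps)\ge-\eta\eps-C_\eta\,\eps\,\E\int_t^{t+\eps}\jb u^pds-o(\eps)=-\eta\eps-o(\eps).
\]
As $\eta$ is arbitrary, the control is a $p$-equilibrium.

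\emph{Necessity of \eqref{eq:H}.} For a constant deviation $u$, the variable $M(t+\eps)$ is centred Gaussian. Hence $\Delta(u,\eps)/\eps\to\ell(u)$. This argument applies to every $p\in[2,\infty]$.

\emph{Necessity of \eqref{eq:G}.} Suppose \eqref{eq:H} holds and \eqref{eq:G} fails. Then $\aR\neq0$, and there are points $u_k\in U$ for which, writing $a_k=a(u_k)$ and $\ell_k=\ell(u_k)$,
\[
\theta_k:=(1+\ell_k)\jb{u_k}^p\,a_k^{-6}\to0.
\]
Put
\[
N_k=\theta_k^{-1/4},\qquad \pi_k=\frac1{1+\ell_k},\qquad \tau_k=\frac{N_k^2(1+\ell_k)^2}{a_k^6}.
\]
Then $\pi_k\tau_k\jb{u_k}^p=\sqrt{\theta_k}$ and $\pi_k|a_k|^3\sqrt{\tau_k}=N_k$. Also $\tau_k\lesssim\sqrt{\theta_k}$, because $1+\ell_k\lesssim\jb{u_k}^2$.

Consider the Brownian motion
\[
B(r)=-\operatorname{sign}(\aR a_k)\,\tau_k^{-1/2}\big(W(t+\tau_k+\tau_kr)-W(t+\tau_k)\big).
\]
Let $\rho$ be the minimum of $1$ and its hitting time of $-1$. The variable $\int_0^1B(r\wedge\rho)\,dr=\int_0^\rho B\,dr-(1-\rho)$ has mean zero. Therefore
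\[
\kappa:=\E[B(\rho)^3]=3\,\E\int_0^\rho B\,dr=3\,\E[1-\rho]>0.
\]
Choose $A\in\mathcal F^t_{t+\tau_k}$ with $\Prob[A]=\pi_k$. It is independent of $B$. Let the deviation $\hat u_k(\cdot)$ equal $u_k$ on the event $A$ during $]t+\tau_k,t+\tau_k+\tau_k\rho]$, and equal the constant $\Pi(t,x)$ otherwise. With $\eps_k=2\tau_k$,
\[
\E\int_t^{t+\eps_k}\jb{\hat u_k}^pds\lesssim\tau_k+\sqrt{\theta_k}\to0.
\]
Since $a$ and $\ell$ vanish at $\Pi(t,x)$, Lemma~\ref{lem:exp} gives
\[
\Delta(\hat u_k,\eps_k)\le\pi_k\tau_k\ell_k-\frac{\kappa|\aR|}6\pi_k|a_k|^3\tau_k^{3/2}+o(\tau_k)\le\tau_k\Big(1-\frac{\kappa|\aR|}6N_k+o(1)\Big).
\]
By Lemma~\ref{lem:glue}, the control is $p$-exploitable.

Finally, \eqref{eq:G} is automatic for $p\ge6$, and a bounded $6$-equilibrium control is an $\infty$-equilibrium control.
\end{proof}

Below the exponent $4$, a global condition appears. It concerns the cost of the fixed process $\bar u(\cdot)$ as a function of the initial state:
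\begin{equation}\label{eq:W}
\text{there is }\lambda\in\R\text{ such that}\quad J(\bar u(\cdot);t,x')\ge J(\bar u(\cdot);t,x)+\lambda(x'-x)\quad\text{for all }x'\in\R.\tag{W}
\end{equation}
The next theorem uses only Assumption~\ref{ass:lip}, and $\bar u(\cdot)$ need not come from a policy.

\begin{theorem}[Convexity is necessary for $p<4$]\label{th:low}
Fix $(t,x)$, $p\in[2,4[$ and $\bar u(\cdot)\in\UU^p[t,T]$. Suppose there are $c_0>0$ and points $u_k\in U$, with $|u_k|\to\infty$, such that $|\sigma(s,x,u_k)|\ge c_0|u_k|$ for all $k$ and all $s$ in a fixed right neighbourhood of $t$. If \eqref{eq:W} fails, then $\bar u(\cdot)$ is $p$-exploitable at $(t,x)$.
\end{theorem}

\begin{proof}
Write $F(x')=J(\bar u(\cdot);t,x')$. Since \eqref{eq:W} fails, some left difference quotient of $F$ at $x$ exceeds some right one. So there are $x_-<x<x_+$ such that the affine function $\Lambda$ that agrees with $F$ at $x_\pm$ satisfies
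\[
4\gamma:=F(x)-\Lambda(x)>0.
\]
Both $F$ and $\Lambda$ are $L$-Lipschitz. Put $d=x_+-x_-$.

\emph{Step 1: a fair bet.} Fix $N$ so large that $8Ld^3/(c_0^2N)\le\gamma$. Put $\tau=N/|u_k|^2$, $t_1=t+\tau$ and $t_2=t+2\tau$. Let $\hat u(\cdot)$ equal $u_k$ on $]t_1,\rho]$ and $\bar u(\cdot)$ elsewhere, where
\[
\rho=t_2\wedge\inf\{s\ge t_1:\ X(s)\notin\,]x_-,x_+[\,\}.
\]
Here $(X,Y,Z)$ is the corresponding solution of \eqref{eq:fbsde}. All limits below are for $k\to\infty$.

The controls $\hat u(\cdot)$ are bounded in $L^2$, so the bounds of Proposition~\ref{prop:std}(i) are uniform in $k$. Hence $\int_t^{t_2}(|b|+|f|)\,ds\to0$ in $L^2(\Omega)$ along the solution. In particular,
\begin{equation}\label{eq:means}
\E X(t_2)\to x,\qquad \E Y(t_1)-\E Y(t_2)\to0.
\end{equation}
The control is $\bar u(\cdot)$ outside $]t_1,\rho]$, so $X(t_1)\to x$ and $X(t_2)-X(\rho)\to0$ in $L^2(\Omega)$. For large $k$ the volatility has modulus at least $c_0|u_k|/2$ on $]t_1,\rho]$. Since $|X(\rho)-X(t_1)|\le d$, the It\^o isometry gives
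\[
\tfrac14c_0^2N\,\Prob[\rho=t_2]\le d^2+o(1).
\]
Consequently,
\begin{equation}\label{eq:dist}
\E\min_\pm|X(t_2)-x_\pm|\le\frac{4d^3}{c_0^2N}+o(1).
\end{equation}

Let $(X^\pm,Y^\pm)$ correspond to the control $\bar u(\cdot)$ and the initial states $x_\pm$. Then $(X^\pm(t_2),Y^\pm(t_2))\to(x_\pm,\Lambda(x_\pm))$ in $L^2(\Omega)$. Proposition~\ref{prop:std}(ii) gives $Y(t_2)\le Y^\pm(t_2)+L|X(t_2)-X^\pm(t_2)|$ for both signs. Therefore
\[
\E Y(t_2)\le\E\Lambda(X(t_2))+2L\,\E\min_\pm|X(t_2)-x_\pm|+o(1)\le\Lambda(x)+\gamma+o(1),
\]
by \eqref{eq:means} and \eqref{eq:dist}. As $\E\bar Y(t_1)\to F(x)$, the variable $\Theta=Y(t_1)-\bar Y(t_1)$ satisfies $\E\Theta\le-2\gamma$ for large $k$. It is bounded in $L^2(\Omega)$. By the Cauchy--Schwarz inequality, $\Prob[\Theta\le-\gamma]\ge\gamma^2/\|\Theta\|_2^2$, which stays away from zero.

\emph{Step 2: a rare event.} For large $k$ we can therefore choose $A\in\mathcal F^t_{t_1}$ with
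\[
A\subseteq\{\Theta\le-\gamma\},\qquad \Prob[A]=\tau\log(1/\tau).
\]
Put $\tilde u=\one_A\hat u+\one_{A^c}\bar u$. This is admissible, because $\hat u=\bar u$ up to time $t_1$. By uniqueness, its backward component at time $t_1$ is $\bar Y(t_1)+\one_A\Theta$. Proposition~\ref{prop:std}(iii) with $\tilde Y=\bar Y$ and $D=0$ gives
\[
\Delta(\tilde u,2\tau)=\E[\Gamma(t_1)\one_A\Theta]\le-\frac\gamma2\big(\Prob[A]-\Prob[\Gamma(t_1)<\tfrac12]\big)\le-\frac\gamma2\,\tau\log(1/\tau)+O(\tau^2).
\]
On the other hand, since $p<4$,
\[
\E\int_t^{t_2}|\tilde u|^pds\le\E\int_t^{t_2}|\bar u|^pds+N^{p/2}\tau^{2-p/2}\log(1/\tau)\to0.
\]
Lemma~\ref{lem:glue} concludes the proof.
\end{proof}

\begin{theorem}[Sufficient conditions for $p=2$]\label{th:lowsuff}
Suppose Assumption~\ref{ass:smooth} holds and $\Pi$ is smooth. Suppose that, at every initial pair, \eqref{eq:W} holds and
\begin{equation}\label{eq:H1}
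\delta H(t;t,u)\ge0\qquad\text{for all }u\in U.
\end{equation}
Then $\Pi$ is a $p$-equilibrium policy for every $p\ge2$. If $U$ and $\delta H(t;t,\cdot)$ are convex, then \eqref{eq:H1} follows from \eqref{eq:H}.
\end{theorem}

\begin{proof}
Fix $(t,x)$ and $u(\cdot)\in\UU^2[t,T]$. Let $(X,Y,Z)$ correspond to the spike variation. Put $\xi=X-\bar X$ and $\tilde Y=\bar Y+\ap\,\xi$. By Lemma~\ref{lem:reg}, the processes $\ap$, $\aq$ and the drift of $\ap$ are bounded. It\^o's formula shows that Proposition~\ref{prop:std}(iii) applies on $[t,t+\eps]$, with
\[
\tilde Z=\bar Z+\ap\,\delta\sigma+O(|\xi|),\qquad D=\delta H(s;t,u(s))+O(|\xi|).
\]
By \eqref{eq:ident}, $\delta H(s;t,u)$ is a function of $(s,\bar X(s),u;t)$. It is non-negative when the parameter $t$ is replaced by $s$, by \eqref{eq:H1} at the pair $(s,\bar X(s))$. So \eqref{eq:lipt} and Assumption~\ref{ass:smooth} give
\[
\delta H(s;t,u)\gtrsim-\eps\,\jb{\bar X(s)}\jb u,\qquad s\in[t,t+\eps].
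\]
At time $s=t+\eps$ we have
\[
Y-\tilde Y=V(s,\bar X,\bar X+\xi;t)-V(s,\bar X,\bar X;t)-V_2(s,\bar X,\bar X;t)\,\xi.
\]
By \eqref{eq:W}, this too is non-negative when $t$ is replaced by $s$. We apply \eqref{eq:lipt} with $k=1$ if $|\xi|\le1$, and with $k=0,1$ otherwise. This gives $Y-\tilde Y\gtrsim-\eps\jb{\bar X}|\xi|$. Since $\|\xi(s)\|_2^2\lesssim\E\int_t^{t+\eps}\jb u^2dr$ on $[t,t+\eps]$, H\"older's inequality yields
\[
\Delta(u,\eps)\gtrsim-\eps\Big(\E\int_t^{t+\eps}\jb u^2ds\Big)^{1/2}=o(\eps).
\]

For the last statement, put $u_r=(1-r)\Pi(t,x)+ru$ for $r\in\,]0,1]$. Convexity and \eqref{eq:H} give
\[
r\,\delta H(t;t,u)\ge\delta H(t;t,u_r)\ge-\tfrac12\aP(t)\,a(u_r)^2.
\]
The last term is of order $r^2$. Divide by $r$ and let $r\downarrow0$.
\end{proof}

Together, the three theorems give a complete answer for problems with one unbounded volatility control and a convex first-order Hamiltonian.

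\begin{corollary}\label{cor:steps}
Suppose Assumption~\ref{ass:smooth} holds and $U=\R\times U_0$, with $U_0$ compact and convex. For $u=(v,w)$, let
\[
\sigma(s,x,u)=\alpha(s)v+\sigma_0(s,x,w),
\]
where $\alpha$ never vanishes. Let $\Pi$ be a smooth policy such that $\delta H(t;t,\cdot)$ is convex at every initial pair. Then $\Pi$ is a $p$-equilibrium policy if and only if, at every initial pair, \eqref{eq:H} holds together with the following condition:
\[
\begin{array}{l|l}
2\le p<4 & \eqref{eq:W};\\[0.3ex]
4\le p<5 & \aR=0\ \text{ or }\ \aP(t)>0;\\[0.3ex]
5\le p<6 & \aR=0\ \text{ or }\ \delta\HH(t;t,u)\to\infty\text{ as }|u|\to\infty;\\[0.3ex]
6\le p\le\infty & \text{none.}
\end{array}
\]
\end{corollary}

\begin{proof}
We have seen that \eqref{eq:H} is always necessary, so assume it. The first line follows from Theorems~\ref{th:low} and~\ref{th:lowsuff}, and the last from Theorem~\ref{th:high}.

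Since $|a(u)|\asymp\jb u$ for large $|u|$, condition \eqref{eq:G} says that $\aR=0$ or $1+\ell\gtrsim\jb u^{6-p}$. By Theorem~\ref{th:lowsuff}, $0\le\delta H(t;t,u)\lesssim\jb u$. Hence \eqref{eq:H} forces $\aP(t)\ge0$. If $\aP(t)>0$, then $1+\ell\asymp\jb u^2$. If $\aP(t)=0$, then $\ell=\delta H(t;t,\cdot)$ is convex. In that case either $\ell\to\infty$, and then $1+\ell\asymp\jb u$, or $\ell$ is bounded along an unbounded sequence. The two middle lines follow.
\end{proof}

\section{Application: sharpness and non-existence}\label{sec:appl}

In the examples, $v$ may be read as the amount held in a stock with no risk premium. The control $w$ records a benchmark for wealth. The first example shows that each line of Corollary~\ref{cor:steps} differs from the next.

\begin{example}\label{ex:steps}
Let $U_0$ be the closed unit disc, $b=h=0$, $\sigma=v$ and
\[
f=c(v)+(s-t)\,\psi(w_1\sin x-w_2\cos x),\qquad \Pi(s,x)=(0,\cos x,\sin x).
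\]
We cut off the second term of $f$ for $w$ outside a neighbourhood of $U_0$, so that Assumption~\ref{ass:smooth} holds. We make three choices:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
p_* & 4 & 5 & 6\\ \hline
\psi(r) & r^2+2r^3 & r^3 & r^3\\
c(v) & 0 & \sqrt{1+v^2}-1 & 0
\end{array}
\end{equation}
The state under $\Pi$ is constant, and $J(\bar u(\cdot);t,x')=\frac12(T-t)^2\psi(\sin(x'-x))$. Hence
\[
\delta H(t;t,u)=c(v),\qquad \aP(t)=\tfrac12(T-t)^2\psi''(0),\qquad \aR=\tfrac12(T-t)^2\psi'''(0)\ne0.
\]
So \eqref{eq:H} holds everywhere, while \eqref{eq:W} fails everywhere because $\psi(-1)<0$. By Corollary~\ref{cor:steps}, $\Pi$ is a $p$-equilibrium policy if and only if $p\ge p_*$. For $p<p_*$, Theorems~\ref{th:high} and~\ref{th:low} show that it is $p$-exploitable at every initial pair.
\end{example}

The next theorem shows that a change of policy need not repair the failure. It also shows that, without smoothness of the policy, no finite exponent is enough.

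\begin{theorem}\label{th:example}
Let $p_*\in\{4,5,6,\infty\}$. There are a problem satisfying Assumption~\ref{ass:smooth}, with $U$ the product of $\R$ and a closed ball, and a bounded continuous policy $\Pi^*$, with the following properties.
\begin{itemize}[leftmargin=*]
\item[\textbf{1.}] At every initial pair, $\delta\HH(t;t,u)>0$ for all $u\ne\Pi^*(t,x)$.
\item[\textbf{2.}] $\Pi^*$ is a $p$-equilibrium policy for $p_*\le p\le\infty$.
\item[\textbf{3.}] No $p$-equilibrium policy exists for $2\le p<p_*$.
\end{itemize}
If $p_*<\infty$, then $\Pi^*$ is smooth and $f$ does not depend on $(y,z)$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Let $T=6$. Take smooth functions $\alpha,\lambda,\chi\colon[0,6]\to[0,1]$ with
\[
\begin{array}{ll}
\alpha=1\text{ on }[0,\tfrac12], & \alpha=0\text{ on }[1,6],\\
\lambda=1\text{ on }[0,1], & \lambda=0\text{ on }[2,6],\\
\chi=0\text{ on }[0,2], & \chi=1\text{ on }[3,6].
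\end{array}
\]
Let $\theta_1$ and $\theta_2$ be smooth probability densities supported in $[3,4]$ and $[5,6]$. Let $\sigma_0$ be smooth and supported in $[4,5]$, with $\sigma_0(5-r)=r^{-1}e^{-1/(2r)}$ for small $r>0$. For such $r$,
\begin{equation}\label{eq:flat}
\int_{5-r}^5\sigma_0(s)^2ds=e^{-1/r}.
\end{equation}
Put $c(v)=v^2/(1+v^2)$ if $p_*=6$, and $c(v)=\sqrt{1+v^2}-1$ otherwise. In both cases
\begin{equation}\label{eq:subadd}
c(v+v')\le c(v)+c(v')+1.
\end{equation}

If $p_*<\infty$, take $\psi$ from \eqref{eq:table} and set
\[
g=0,\qquad \Psi(s,\bar x,\xi)=\theta_1(s)\,\psi(\sin\xi).
\]
If $p_*=\infty$, let
\[
\varphi(x)=\sum_{j\ge1}j^{-2}\cos(n_jx),\qquad n_j=2^{2^j}.
\]
Let $m_1(\bar x)$ and $m_2(\bar x)$ be the mean and variance of $\varphi(\bar x+\int_4^5\sigma_0\,dW)$, and set
\[
g(z)=\sqrt{1+z^2}-1,\qquad
\Psi(s,\bar x,\xi)=\theta_2(s)\varphi(\bar x)\sin\xi-\theta_1(s)\big[m_1(\bar x)\sin\xi+\tfrac12m_2(\bar x)\sin^2\xi\big].
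\]

Let $e(x)=(1,\cos x,\sin x,\dots,\cos3x,\sin3x)\in\R^7$. In all cases there is a unique $w^*(s,\bar x)\in\R^7$ such that
\[
w^*(s,\bar x)\cdot e(x)=\Psi(s,\bar x,x-\bar x)\qquad\text{for all }x.
\]
The map $w^*$ is continuous, $2\pi$-periodic in $\bar x$, and zero for $s\le3$. It is smooth if $p_*<\infty$. Let $U_0$ be a closed ball containing its range.

By Whitney's theorem, every closed subset of a smooth manifold is the zero set of a non-negative smooth function. So there is a smooth $\Phi(s,x,w)\ge0$, periodic in $x$, that vanishes exactly on the graph of $w^*$. We take $U=\R\times U_0$, $b=h=0$, $\sigma=\alpha(s)v+\sigma_0(s)$ and
\[
f=c(v)+(1-\chi(s))|w|^2+\chi(s)\Big[(1-\lambda(t))\,\Phi(s,x,w)+\lambda(t)\big(w\cdot e(x)+g(z)\big)\Big].
\]
After cutting off the terms in $w$ outside a neighbourhood of $U_0$, Assumption~\ref{ass:smooth} holds. The policy is $\Pi^*=(0,w^*)$. Its state is $\bar X(s)=x+\int_t^s\sigma_0\,dW$.

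\emph{Step 2: the cost for $t\le1$.} After time $1$ the control does not affect the state. So the difference $\xi=X-\bar X$ of any two state processes is then constant. Suppose that the control $(v,w)$ driving $X$ equals $\Pi^*(s,\bar X(s))$ on $[2,6]$. For $t\le1$, its cost is
\begin{equation}\label{eq:reduced}
\E\int_t^2\big(c(v)+|w|^2\big)\,ds+\E K(\bar X(2),\xi),
\end{equation}
where $K(\bar x,\xi)$ is the value of $Y(2)$ when $\bar X(2)=\bar x$ and $X(2)=\bar x+\xi$. If $p_*<\infty$, then $K=\psi(\sin\xi)$.

Let $p_*=\infty$ and write $\nu=\sin\xi$. Define $q$ by $\varphi(\bar X(5))=m_1(\bar x)+\int_4^5q\,dW$, so that $\E\int_4^5q^2ds=m_2(\bar x)$. We have $Z=0$ on $[2,4]\cup[5,6]$ and $Y(5)=\nu\varphi(\bar X(5))$. On $[4,5]$ the generator is $g(Z)$. Hence
\[
K=\E\int_4^5g(Z)\,ds-\tfrac12\nu^2m_2(\bar x),\qquad
\int_4^5(Z-\nu q)\,dW=\int_4^5g(Z)\,ds-\E\int_4^5g(Z)\,ds.
\]
Since $g$ is Lipschitz and $g(0)=0$, the $L^4$ estimate for BSDEs \citep[Sect.~5]{epq97} gives $\E(\int_4^5Z^2ds)^2\lesssim\E|Y(5)|^4\lesssim\nu^4$. As $0\le g(z)\le z^2/2$, the second identity gives $\E\int_4^5(Z-\nu q)^2ds\lesssim\nu^4$. Using $|g'(z)|\le|z|$, we obtain, uniformly in $\bar x$,
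\begin{equation}\label{eq:K}
K(\bar x,\xi)=\E\int_4^5\big[g(\nu q)-\tfrac12\nu^2q^2\big]ds+O(|\nu|^3).
\end{equation}
The integrand is non-positive. By dominated convergence, $K(\bar x,\xi)=o(\xi^2)$ as $\xi\to0$, for each $\bar x$.

We show that this convergence is only logarithmic. The quantity $Q(r)=\E\int_{5-r}^5q^2ds$ is the mean conditional variance of $\varphi(\bar X(5))$ given $\bar X(5-r)$. For small $r$, the law of $\bar X(5-r)$ modulo $2\pi$ has a density bounded below, uniformly in $r$ and $\bar x$. By \eqref{eq:flat} and Parseval's identity,
\[
Q(r)\gtrsim\sum_{j\ge1}j^{-4}\big(1-\exp(-n_j^2e^{-1/r})\big)\gtrsim\log^{-4}(1/r).
\]
For the last bound keep only $j=\lceil\log_2(1/r)\rceil$, for which $n_j^2\ge e^{1/r}$. Since $g(z)\le|z|$, the expectation in \eqref{eq:K} is at most $|\nu|\sqrt{rQ(r)}-\frac12\nu^2Q(r)$. Taking $r=\nu^4$, we find constants $c_1,C>0$ and $\xi_0\in\,]0,1[$, independent of $\bar x$, such that
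\begin{equation}\label{eq:Klog}
K(\bar x,\xi)\le-c_1\,\frac{\xi^2}{\log^4(1/|\xi|)}\,\one_{\{0<|\xi|\le\xi_0\}}+C|\xi|^3.
\end{equation}

\emph{Step 3: proof of \textbf{1}.} Put
\[
f_0(s,x,u)=c(v)+(1-\chi(s))|w|^2+\chi(s)\Phi(s,x,w).
\]
This function is non-negative and vanishes only at $u=\Pi^*(s,x)$. Since $\chi(t)\lambda(t)=0$,
\[
\delta\HH(t;t,u)=f_0(t,x,u)+\aq(t)\,\alpha(t)v+\tfrac12\aP(t)\,\alpha(t)^2v^2.
\]
This proves \textbf{1} for $t\ge1$. Let $t<1$. If $p_*<\infty$, then \eqref{eq:ident} and \eqref{eq:reduced} give $\aq(t)=0$, $\aP(t)=\psi''(0)\ge0$ and $\aR=\psi'''(0)\neq0$.

If $p_*=\infty$, we use \eqref{eq:adj} directly. Here $\bar Y=\bar Z=0$. Along the trajectory, the only first and second derivatives of $f$ in $(x,y,z)$ that can be non-zero are
\[
f_x=\theta_2\,\varphi(\bar X(5))-\theta_1m_1(x),\qquad f_{xx}=-\theta_1m_2(x),\qquad f_{zz}=\chi.
\]
So $\aq=q\one_{[4,5]}$, which vanishes near $t$, and $\aP(t)=-m_2(x)+\E\int_4^5q^2ds=0$.

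\emph{Step 4: proof of \textbf{2}.} Let $p_*<\infty$. If $\alpha(t)=0$, then $a=0$. Otherwise Step~3 gives
\begin{equation}\label{eq:growth}
1+\ell(u)\asymp\jb u^{6-p_*}.
\end{equation}
In both cases \eqref{eq:G} holds for $p\ge p_*$, and Theorem~\ref{th:high} applies.

Let $p_*=\infty$ and let $u(\cdot)$ be bounded. If $t\ge1$, the deviation leaves the state unchanged. On $[t,t+\eps]$ it lowers the generator by at most a constant times $\lambda(t)\chi(s)=O(\eps)$. So $\Delta(u,\eps)\gtrsim-\eps^2$ by Proposition~\ref{prop:std}(iii).

If $t<1$, then \eqref{eq:reduced} gives $\Delta(u,\eps)\ge\E K(x,\xi)$ for small $\eps$, with $\xi=\int_t^{t+\eps}\alpha v\,dW$. The function $K(x,\cdot)$ is bounded and is $o(\xi^2)$ at the origin. Hence $K(x,\xi)\ge-\eta\xi^2-C_\eta\xi^4$ for every $\eta>0$. Since $\E\xi^2/\eps$ and $\E\xi^4/\eps^2$ stay bounded, $\liminf_{\eps\downarrow0}\Delta(u,\eps)/\eps\ge0$.

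\emph{Step 5: proof of \textbf{3}.} Suppose that $\Pi$ is a $p$-equilibrium policy, with $p<p_*$. For $t\ge2$ the state is uncontrolled and the cost is $\E\int_t^6f_0\,ds$. The deviation to $\Pi^*$ shows that
\[
\frac1\eps\,\E\int_t^{t+\eps}f_0\big(s,\bar X(s),\Pi(s,\bar X(s))\big)\,ds\to0
\]
from every initial pair with $t\ge2$.

Now let $\bar X$ and $\bar u=(\bar v,\bar w)$ be generated by $\Pi$ from $(0,0)$. We condition on $\bar X(t)$ and use bounded convergence. It follows that the right averages of $s\mapsto\E[1\wedge f_0(s,\bar X(s),\bar u(s))]$ tend to zero at every $t\in[2,6[$. By Lebesgue's differentiation theorem, $\bar u(s)=\Pi^*(s,\bar X(s))$ almost everywhere on $[2,6]\times\Omega$. So \eqref{eq:reduced} applies to $\bar u(\cdot)$ and to its short spike variations.

Let $v'$ be a real $p$-integrable process, $u=(\bar v+v',\bar w)$ and $\eps\le\frac12$. By \eqref{eq:subadd} and $K(\cdot,0)=0$,
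\begin{equation}\label{eq:upper}
\Delta(u,\eps)\le\eps+\E\int_0^\eps c(v')\,ds+\E K\Big(\bar X(2),\int_0^\eps v'\,dW\Big).
\end{equation}

Let $p_*<\infty$. Then the control generated by $\Pi^*$ is $p$-exploitable at $(0,0)$. For $p<4$ this follows from Theorem~\ref{th:low} and $\psi(-1)<0$. For $p\ge4$ it follows from Theorem~\ref{th:high} and \eqref{eq:growth}. Let $(v',w')$ be an exploiting deviation. As $K$ does not depend on $\bar x$, formula \eqref{eq:reduced} shows that its cost increment is at least the sum of the last two terms in \eqref{eq:upper}. So $\liminf_{\eps\downarrow0}\Delta(u,\eps)/\eps=-\infty$, a contradiction.

Let $p_*=\infty$. Take the deterministic process $v'(s)=s^{-\beta}$, with $0<\beta<1/p$. Then $\int_0^\eps v'\,dW$ is centred Gaussian with variance $\eps^{1-2\beta}/(1-2\beta)$. From \eqref{eq:Klog}, \eqref{eq:upper} and $c(v)\le|v|$ we get, for small $\eps$,
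\[
\Delta(u,\eps)\le\eps+C'\eps^{1-\beta}+C'\eps^{\frac32(1-2\beta)}-c'\,\frac{\eps^{1-2\beta}}{\log^4(1/\eps)},
\]
with $c',C'>0$. The last term dominates, so $\Delta(u,\eps)/\eps\to-\infty$. This is again a contradiction.
\end{proof}

\begin{remark}
The case $p_*=\infty$ relies on the nonlinearity of $f$ in $z$. With $g=0$, the function $K(\bar x,\cdot)$ would be a trigonometric polynomial, however irregular $\varphi$ is. Its second-order Taylor remainder would then be $O(|\xi|^3)$. By \eqref{eq:Klog}, the smooth convex generator $g$ produces a remainder that is not $O(|\xi|^{2+\eta})$ for any $\eta>0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

When the volatility is unbounded, the integrability exponent of the deviations changes the set of equilibria. For smooth coefficients and smooth policies, the maximum principle of \cite{mt23} is valid for $p\ge6$ and, in general, for no smaller exponent. Between $4$ and $6$ the missing condition is exactly \eqref{eq:G}. Below $4$, a volatility of linear growth makes the convexity condition \eqref{eq:W} necessary. For merely continuous policies, Theorem~\ref{th:example} rules out every finite exponent.

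Two questions remain open. For $p<4$ our characterization is complete only in the setting of Corollary~\ref{cor:steps}, or more generally when Theorems~\ref{th:low} and~\ref{th:lowsuff} both apply. It does not cover policies that satisfy \eqref{eq:H} and \eqref{eq:W} but not \eqref{eq:H1}. For a multidimensional state, $\aR$ becomes a cubic form, and we have not determined the analogue of \eqref{eq:G}.

\appendix

\section{A proof of Lemma~\ref{lem:reg}}\label{app:reg}

The pair $\zeta=(\bar X,X)$ that defines $V$ solves $d\zeta=B(r,\zeta)\,dr+\Sigma(r,\zeta)\,dW$, where $B$ and $\Sigma$ are bounded together with all their derivatives. Consider an $\R^N$-valued BSDE along $\zeta$, with generator $F(r,\zeta,y,z;t)$ and terminal function $G(\zeta;t)$. Call $(F,G)$ \emph{regular} if both maps are smooth and all their derivatives that involve $\zeta$, $y$ or $z$ are bounded. Let $\Theta(s,\zeta_0;t)$ be the initial value of the solution when $\zeta(s)=\zeta_0$. The function $V$ arises in this way from a regular pair.

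For a regular pair we use the following results of \cite[Sects.~2--3]{pp92}. The function $\Theta(\cdot\,;t)$ is of class $C^{1,2}$ and solves the associated semilinear parabolic system. One has $Y=\Theta(r,\zeta)$ and $Z=(\nabla\Theta\,\Sigma)(r,\zeta)$. The triple $(\zeta,Y,Z)$ is differentiable in $\zeta_0$, and its derivative $(\nabla\zeta,\nabla Y,\nabla Z)$ solves the linearized equations. In particular, \eqref{eq:pde} holds.

\emph{Bounds up to second order.} The linearized equations have bounded coefficients. So the moments of $\sup|\nabla\zeta|$, $\sup|\nabla Y|$ and $\int|\nabla Z|^2dr$ are bounded uniformly in $(s,\zeta_0,t)$. Thus $\nabla\Theta$ is bounded.

Let primes refer to a second initial point $\zeta_0'$. The difference $\nabla Y-\nabla Y'$ solves a linear BSDE with bounded coefficients. Its terminal value is $O(|\zeta_0-\zeta_0'|)$ in $L^2(\Omega)$, and its source term is bounded by a constant times
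\[
\big(|\zeta-\zeta'|+|Y-Y'|+|Z-Z'|\big)\big(|\nabla\zeta|+|\nabla Y|+|\nabla Z|\big)+|\nabla\zeta-\nabla\zeta'|.
\]
By the Cauchy--Schwarz inequality and the $L^4$ stability estimates, the time integral of this expression is $O(|\zeta_0-\zeta_0'|)$ in $L^2(\Omega)$. Thus $\nabla^2\Theta$ is bounded, uniformly in $t$.

The maps $\partial_tF$ and $\partial_tG$ grow at most linearly. The $L^2$ stability estimate therefore gives $|\Theta(s,\zeta_0;t)-\Theta(s,\zeta_0;t')|\le C|t-t'|(1+|\zeta_0|)$.

\emph{Induction.} Put $\eta_i=\partial_i\Theta(r,\zeta)$ and $\vartheta_i=\sum_j(\partial_{ij}\Theta\,\Sigma_j)(r,\zeta)$ for $i=1,2$. These processes are bounded. We apply It\^o's formula to $\eta=\nabla Y(\nabla\zeta)^{-1}$ and differentiate the identity $Z=\nabla\Theta\,\Sigma$ in $\zeta_0$. This gives
\[
-d\eta_i=\Big\{\sum_j\big(\partial_iB_j\,\eta_j+\partial_i\Sigma_j\,\vartheta_j\big)+\partial_iF+F_y\eta_i+F_z\Big(\vartheta_i+\sum_j\partial_i\Sigma_j\,\eta_j\Big)\Big\}\,dr-\vartheta_i\,dW,
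\]
with $\eta_i(T)=\partial_iG$. In this generator, replace $\eta$ and $\vartheta$ by smooth truncations that are the identity on their ranges. The resulting system for $(Y,\eta)$ is given by a regular pair, and its associated function is $(\Theta,\nabla\Theta)$. Iterating, we obtain the regularity statements of the lemma and \eqref{eq:lipt} for every $k$.

\emph{The adjoint processes.} The first two identities in \eqref{eq:ident} are the case $\bar x=x'$ of the formulas for $Y$ and $Z$. Let $\mathcal A$ be the space-time generator of $\zeta$. With $b$, $\sigma$ and $f$ evaluated at the state $x'$ and the control $\Pi(s,\bar x)$, put
\[
\hat q=\bar\sigma V_{12}+\sigma V_{22},\qquad \hat Q=\bar\sigma V_{122}+\sigma V_{222}.
\]
Differentiating \eqref{eq:pde} in $x'$ gives
\[
\mathcal AV_2+(b_x+f_z\sigma_x+f_y)V_2+(\sigma_x+f_z)\hat q+f_x=0.
\]
We differentiate once more, using
\[
\partial_{x'}\hat q=\hat Q+\sigma_xV_{22},\qquad \partial_{x'}\mathcal AV_2=\mathcal AV_{22}+b_xV_{22}+\sigma_x\hat Q.
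\]
The result is that $-\mathcal AV_{22}$ equals the second generator in \eqref{eq:adj}, evaluated at $(V_2,\hat q,V_{22},\hat Q)$. By It\^o's formula, these four functions taken at $(s,\bar X,\bar X)$ solve \eqref{eq:adj}. Uniqueness gives \eqref{eq:ident}.\qed

\section{A proof of Lemma~\ref{lem:exp}}\label{app:exp}

Put $\DD(s,\bar x,x',u)=\GG(s,\bar x,x',u)-\GG(s,\bar x,x',\Pi(s,\bar x))$, so that $|\DD|\lesssim\jb u^2$. Let $(X,Y,Z)$ correspond to the spike variation, and put $\tilde Y=V(s,\bar X,X;t)$. Then $\tilde Y(t)=J(\bar u(\cdot);t,x)$ and $\tilde Y(t+\eps)=Y(t+\eps)$. It\^o's formula, \eqref{eq:pde} and Proposition~\ref{prop:std}(iii) give the exact identity
\begin{equation}\label{eq:exact}
\Delta(u,\eps)=\E\int_t^{t+\eps}\Gamma(s)\,\DD(s,\bar X(s),X(s),u(s))\,ds.
\end{equation}

\emph{A pointwise expansion.} Write $\xi=x'-\bar x$ and $d=|s-t|+|\bar x-x|$. We claim that
\begin{equation}\label{eq:point}
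\big|\DD(s,\bar x,x',u)-\ell(u)-\tfrac12\aR\,\xi\,a(u)^2\big|\lesssim\jb u|\xi|+\jb u^2(d+\xi^2).
\end{equation}
Let $[\phi]$ denote the value of a term $\phi$ of $\GG$ at the control $u$ minus its value at the control $\Pi(s,\bar x)$. Then $\DD=\DD_1+\frac12V_{22}[\sigma]^2$, where
\[
\DD_1=V_2[b]+\big(V_{12}\bar\sigma+V_{22}\,\sigma(s,x',\Pi(s,\bar x))\big)[\sigma]+[f].
\]
By Lemma~\ref{lem:reg} and Assumption~\ref{ass:smooth}, $\DD_1$ is Lipschitz in $(\bar x,x')$ with constant $O(\jb u)$. At $\bar x=x'=x$ it is Lipschitz in $s$ with a constant of the same order. By \eqref{eq:ident}, $\DD_1(t,x,x,u)=\delta H(t;t,u)$. Hence
\[
\DD_1=\delta H(t;t,u)+O\big(\jb u(d+|\xi|)\big).
\]
Next, $[\sigma]$ and $a(u)$ are $O(\jb u)$, and their difference is $O(|\xi|+\jb u\,d)$. So
\[
[\sigma]^2=a(u)^2+O\big(\jb u|\xi|+\jb u^2d\big).
\]
Finally, Taylor's formula gives $V_{22}(s,\bar x,\bar x+\xi;t)=\aP(t)+\aR\,\xi+O(d+\xi^2)$. As $V_{22}$ is bounded, these three estimates prove \eqref{eq:point}.

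\emph{Moment estimates.} From now on $\xi=X-\bar X$ and $d=|s-t|+|\bar X-x|$, and all integrals are over $[t,t+\eps]$. Note that $\eps\le\mu$ and $\E\int\jb u^2ds\le\sqrt{\eps\mu}$. Since $|b|+|\sigma|\lesssim\jb u$, the Burkholder--Davis--Gundy inequality gives
\[
\|d(s)\|_2^2\lesssim\eps,\qquad \|\xi(s)\|_4^4\lesssim\eps\mu.
\]
The process $\xi-M$ has drift $O(\jb u)$ and diffusion coefficient $O(|\xi|+d+\eps\jb u)$. Therefore
\[
\|\xi(s)-M(s)\|_2^2\lesssim\eps\sqrt{\eps\mu}\le\eps\mu.
\]
The Cauchy--Schwarz inequality now yields
\begin{gather*}
\E\int\big(\jb u|\xi|+\jb u^2d+\jb u^2|\Gamma-1|\big)\,ds\lesssim\eps\sqrt\mu,\\
\E\int\jb u^2\big(\xi^2+|\xi-M|\big)\,ds\lesssim\eps\mu.
\end{gather*}
In \eqref{eq:exact} we replace $\Gamma$ by $1$, apply \eqref{eq:point}, and then replace $\xi$ by $M$. This gives
\[
\Delta(u,\eps)=\E\int\ell(u)\,ds+\frac{\aR}2\,\E\int M\,a(u)^2\,ds+O\big(\eps(\sqrt\mu+\mu)\big).
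\]
Since $u(\cdot)\in\UU^4[t,T]$, the stochastic integral of $M^2a(u)$ is a martingale. It\^o's formula gives $\E[M(t+\eps)^3]=3\,\E\int M\,a(u)^2ds$, which completes the proof.\qed

\end{document}
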